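\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{Point Identification of Potential Outcome Distributions\\ in One-Factor Triangular Systems\\ with a Known Link and a Binary Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the triangular systems studied here, an unknown increasing transformation of each potential outcome equals a multiple of the selection error plus an independent residual. The residual has an unknown continuous distribution with full support. Suppose that the distribution of the selection error is known and is uniform or strictly log-concave, as in probit and logit selection. I show that any two distinct propensity scores in $(0,1)$ then point identify the marginal distributions of both potential outcomes in the whole population. Rank similarity, identification at infinity and moment conditions are not needed. The joint distribution is identified up to the copula of the two residuals. With a nonzero factor loading and a log-concave residual, each marginal can be estimated pointwise at the rate $n^{-1/2+o(1)}$, provided that the selection error is uniform or the residual has all exponential moments. If the distribution of the selection error is unknown, a binary instrument is not always enough, but any interval of propensity scores is enough when both loadings are nonzero.

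\noindent\textbf{Keywords:} Triangular Systems, Binary Instrument, Factor Structure, Transformation Model, Maximum Principle

\noindent\textbf{JEL Classifications:} C14, C21, C24, C26.
\end{abstract}

\section{Introduction}

This paper is about the triangular system
\begin{equation}\label{model}
Y=m(D,\varepsilon_D),\qquad D=\mathbf 1[p(Z)\ge U],\qquad \varepsilon_d=\rho_d\,g(U)+\nu_d .
\end{equation}
The outcome $Y$, the treatment $D$ and the instrument $Z$ are observed. The selection rank $U$ is uniform on $(0,1)$, and the residuals $(\nu_0,\nu_1)$ are independent of it. I call $V=g(U)$ the selection error and its quantile function $g$ the link. The potential outcomes are $Y_d=m(d,\varepsilon_d)$. The increasing functions $m(d,\cdot)$, the loadings $\rho_d$ and the distribution of the residuals are all unknown. The question is whether an instrument with limited support reveals the distributions of $Y_0$ and $Y_1$ in the whole population.

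These distributions are needed to evaluate the effect of a universal program on inequality or poverty. A binary instrument identifies them for compliers \citep{IR}, but $Y_1$ is never observed for never-takers, nor $Y_0$ for always-takers. The two classical remedies are an instrument that moves the propensity score from zero to one \citep{H90} and rank similarity or rank invariance \citep{CH,VX}. The first is rarely available, and the second is at odds with selection on gains.

\citet{K} drops both remedies and derives bounds under stochastic monotonicity, quadrant dependence and monotone treatment response. That paper motivates its dependence restrictions with the factor structure in (\ref{model}) and the uniform link $g(u)=u$. Its numerical examples use the same structure with the probit link. Neither is used for identification. I show that the structure itself delivers point identification of the marginal distributions.

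Without restrictions on the dependence between outcomes and selection, only bounds are available; see \citet{Marx} and \citet{TBS}. Existing point identification results restrict this dependence in several ways. \citet{H79} assumes joint normality on a known outcome scale. \citet{BMW} and \citet{KW} identify means from a binary instrument when $E[Y_d|U]$ is linear in a known function of $U$, which again requires knowing the scale. \citet{AB} assume an analytic copula and a continuous instrument. The closest result is that of \citet{CFHW}, who identify population distributions from a binary instrument. They assume that a local Gaussian correlation takes the same value at the two observed propensity scores, which gives two equations in two unknowns at each outcome level. They note that imposing their condition at all propensity scores amounts to a Gaussian copula. The restriction in (\ref{model}) does not refer to the values of the instrument, and it leaves the copula of $(Y_d,U)$ in an infinite-dimensional family.

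Factor structures are used by \citet{CHH} and \citet{AHV} to recover joint distributions of potential outcomes. \citet{KMZ} study the same linear relation between errors as in (\ref{model}) and identify the coefficients of a binary outcome equation from a continuous selection index. \citet{DF} and \citet{T} obtain identification from discrete instruments when the treatment is continuous.

The main result is Theorem \ref{main}. If the link is known and $V$ is uniform or strictly log-concave, two interior propensity scores identify the distribution of $Y_d$ given $U=u$ for every $u\in(0,1)$. The residuals must be continuously distributed with full support, but need have no moments or densities. The proof removes $m$ by plotting the outcome distribution of compliers against that of a neighboring group. This gives a nonlinear convolution equation for the distribution of the residual, and I show that its solution is unique up to translation.

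Three further results complete the analysis. First, the identified set for the joint distribution is indexed by a single copula, and is a point under independent residuals or Roy selection (Corollary \ref{joint}). Second, knowledge of the link cannot simply be dropped with a binary instrument. It can be dropped if the propensity score varies over an interval, however short, and both loadings are nonzero (Theorem \ref{link}). Third, with a nonzero loading the identification in Theorem \ref{main} is stable, and under shape and tail conditions on the true residual it yields a nearly parametric rate (Theorem \ref{stable} and Corollary \ref{rate}).

Section \ref{s2} states the assumptions and Section \ref{s3} the identification results. Section \ref{s4} treats testable implications and estimation. Section \ref{s5} gives a numerical example and Section \ref{s6} concludes. The longer proofs are in the Appendix.

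\section{Basic Model and Assumptions}\label{s2}

\subsection{Model}

The following assumptions on (\ref{model}) are maintained throughout. Everything may be read conditionally on covariates.

\begin{description}
\item[M.1 (Monotonicity)] The functions $m(0,\cdot)$ and $m(1,\cdot)$ on $\R$, and $g$ on $(0,1)$, are continuous and strictly increasing.
\item[M.2 (Residuals)] $(\nu_0,\nu_1)\indep U$. Each $\nu_d$ has a continuous distribution function that is strictly increasing on $\R$.
\item[M.3 (Exogeneity)] $Z\indep(\nu_0,\nu_1,U)$.
\item[M.4 (Relevance)] The support of $p(Z)$ contains two points $p_0,p_1$ with $0<p_0<p_1<1$.
\end{description}

The outcomes may be bounded, since $m(d,\cdot)$ need not be onto. The loadings may differ in size and sign, so rank similarity is not imposed. The dependence between $\nu_0$ and $\nu_1$ is unrestricted. I call the groups $\{U\le p_0\}$, $\{p_0<U\le p_1\}$ and $\{U>p_1\}$ always-takers, compliers and never-takers. M.4 requires all three to be present.

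\begin{example}[Earnings]
Take the probit link, normal residuals and $m(d,e)=\exp(e)$. This is the log-normal switching regression, which includes the log-normal Roy model. Model (\ref{model}) keeps probit selection and leaves the transformations and the residual distributions free.
\end{example}

\begin{example}[Durations]
Let $Y_d$ be a duration with hazard $\lambda_d(y)\exp(-\rho_dV-\alpha_d)$. Here $\lambda_d$ is an unknown positive baseline hazard with infinite total integral, and the frailty $\alpha_d$ is independent of $V$ with unknown distribution. The logarithm of the integrated baseline hazard at $Y_d$ equals $\rho_dV$ plus an independent residual satisfying M.2.
\end{example}

\subsection{Objects of Interest and Assumptions}

The objects of interest are
\[
F_d(y|u)=P(Y_d\le y\mid U=u),\qquad F_d(y)=\int_0^1F_d(y|u)\,du,
\]
the joint distribution function $F(y_0,y_1)$, and the distribution of treatment effects (DTE) $F_\Delta(\delta)=P(Y_1-Y_0\le\delta)$. I use the version of $F_d(y|u)$ that is continuous in $u$. These conditional distributions determine quantile treatment effects and, when means exist, the marginal treatment effect on all of $(0,1)$.

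A \emph{structure} is a choice of $m$, $p$, $g$, the loadings and the distribution of the residuals. An object is point identified if it takes the same value in all structures that satisfy the assumptions and generate the observed distribution of $(Y,D,Z)$. The main result uses one more assumption.

\begin{description}
\item[KL (Known Link)] The function $g$ is known. The variable $V=g(U)$ is either uniform or has a density whose logarithm is strictly concave on the interior of its support.
\end{description}

KL covers the uniform, probit, logit and extreme value links. It is enough to know $g$ up to location and scale. KL is a substantive restriction: it fixes the scale on which the selection rank shifts the latent outcomes.

\subsection{Classical Results}

By M.3, for $p$ in the support of $p(Z)$,
\begin{equation}\label{obs}
\begin{aligned}
P(Y\le y,D=1\mid p(Z)=p)&=\int_0^pF_1(y|u)\,du,\\
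P(Y\le y,D=0\mid p(Z)=p)&=\int_p^1F_0(y|u)\,du.
\end{aligned}
\end{equation}
The right sides are continuous in $p$, so they are identified at every support point. Differencing identifies the distribution of $Y_1$ for always-takers and compliers, and that of $Y_0$ for compliers and never-takers \citep{IR}. Differentiating identifies $F_d(y|u)$ on any open interval contained in the support \citep{CL}.

\section{Identification}\label{s3}

\subsection{Marginal Distributions}

\begin{theorem}\label{main}
Under M.1--M.4 and KL, $F_d(y|u)$ is point identified for $d\in\{0,1\}$, all $y\in\R$ and all $u\in(0,1)$. In particular, $F_0$ and $F_1$ are point identified.
\end{theorem}

The theorem rests on the following uniqueness result.

\begin{lemma}\label{key}
Let $X$ have a log-concave density $f$ that is positive exactly on $(a,b)$, where $a<0<b$ and at least one of $a,b$ is finite. Suppose that $f$ is maximal at zero or that $\log f$ is strictly concave on $(a,b)$. Let $A$ be distributed as $-X$ given $X<0$, and $B$ as $X$ given $X>0$. For a bounded measurable function $\psi$, write
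\[
\psi^A(t)=E\psi(t+A),\qquad \psi^B(t)=E\psi(t-B).
\]
Let $\varphi$ be an increasing homeomorphism of $[0,1]$. Then any two distribution functions $H$ that solve
\begin{equation}\label{eq}
H^B(t)=\varphi\big(H^A(t)\big)\qquad\text{for all }t\in\R
\end{equation}
are translates of each other.
\end{lemma}

The proof is in the Appendix. Its idea is easiest to see when $f$ is uniform and two solutions $H,G$ have finite means. Translate them so that the means agree, and let $w(t)=\int_{-\infty}^t(H-G)$, which vanishes at both ends of the line. Because $\varphi$ is increasing, the increments $w(t+|a|)-w(t)$ and $w(t)-w(t-b)$ have the same sign. This is impossible at the leftmost point where $w$ attains a negative minimum or a positive maximum. Hence $w=0$.

For other links, log-concavity supplies an exponential weight that restores this maximum principle. Most of the work lies in doing without the corresponding exponential moment. Comparing a solution with translates of another is the sliding method of \citet{BN}. Related uniqueness results concern discrete shock profiles \citep{J} and nonlocal traveling waves \citep{CDM}. The proof here is self-contained.

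\begin{proof}[Proof of Theorem \ref{main}]
Take $d=1$. Let $F_1^a$ and $F_1^c$ be the identified distribution functions of $Y_1$ for always-takers and compliers. On the range of $m(1,\cdot)$, the difference $F_1^a-F_1^c$ has the sign of $\rho_1$, so this sign is identified. If $\rho_1=0$, then $F_1(\cdot|u)=F_1^a$. The case $\rho_1<0$ reduces to $\rho_1>0$ on replacing $Y_1$, $\varepsilon_1$ and $m(1,e)$ by $-Y_1$, $-\varepsilon_1$ and $-m(1,-e)$.

Let $\rho_1>0$. Put $T(y)=m^{-1}(1,y)/\rho_1$, with values $\pm\infty$ outside the range of $m(1,\cdot)$. Let $H$ be the distribution function of $g(p_0)+\nu_1/\rho_1$. Then
\begin{equation}\label{cond}
F_1(y|u)=H\big(T(y)-g(u)+g(p_0)\big).
\end{equation}
Let $X$ be distributed as $V-g(p_0)$ given $U\le p_1$. By KL its distribution is known and satisfies the hypotheses of Lemma \ref{key}, with $b=g(p_1)-g(p_0)<\infty$. Averaging (\ref{cond}) over each group gives
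\begin{equation}\label{groups}
F_1^a=H^A\circ T,\qquad F_1^c=H^B\circ T .
\end{equation}
Both $H^A$ and $H^B$ are increasing homeomorphisms of $\R$ onto $(0,1)$, and $T$ takes every real value. So the observed curve $y\mapsto(F_1^a(y),F_1^c(y))$ identifies $\varphi=H^B\circ(H^A)^{-1}$, and $H$ solves (\ref{eq}).

By Lemma \ref{key}, any observationally equivalent structure has $\tilde H=H(\cdot+s)$ for some $s$. Then (\ref{groups}) gives $\tilde T=T-s$, and (\ref{cond}) is the same in both structures.

For $d=0$, apply the same argument to $1-U$ and $-V$, with never-takers in the role of always-takers.
\end{proof}

When $\rho_d\ne0$, the proof also identifies $m(d,\cdot)$ and the distribution of $\nu_d$, up to the location and scale of $\varepsilon_d$. It uses only one outcome equation at a time, so it applies equally to sample selection models.

\subsection{The Joint Distribution and the DTE}

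Let $Q_d(\cdot|u)$ be the quantile function of $F_d(\cdot|u)$, and define
\[
k_\delta(\tau_0,\tau_1)=\int_0^1\mathbf 1\big[Q_1(\tau_1|u)-Q_0(\tau_0|u)\le\delta\big]\,du .
\]
By Theorem \ref{main}, these functions are identified.

\begin{corollary}\label{joint}
Under M.1--M.4 and KL, the identified set for the pair of functions $(F,F_\Delta)$ consists of
\[
F(y_0,y_1)=\int_0^1C\big(F_0(y_0|u),F_1(y_1|u)\big)\,du,\qquad F_\Delta(\delta)=\int k_\delta\,dC,
\]
as $C$ ranges over all copulas. Both functions are point identified under either of the following additional assumptions.
\begin{enumerate}
\item[(i)] Independent residuals: $\nu_0\indep\nu_1$.
\item[(ii)] Roy selection: $V=a_0\varepsilon_0-a_1\varepsilon_1+a_2$ for unknown constants with $a_0,a_1>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\tau_d$ be the rank of $\nu_d$. Then $Y_d=Q_d(\tau_d|U)$, and $(\tau_0,\tau_1)$ is independent of $U$ with some copula $C$. This gives the formulas. By (\ref{obs}), changing $C$ does not change the observed distribution. Under (i), $C$ is the product copula. Under (ii), $a_0\nu_0-a_1\nu_1$ is a function of $V$ and is independent of $V$. It is therefore constant, and $C(\tau_0,\tau_1)=\min(\tau_0,\tau_1)$.
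\end{proof}

Sharp bounds on $F$ follow by inserting the two Fr\'echet--Hoeffding copulas. They have the form obtained by \citet{FW} under a full support condition. The conditional positive quadrant dependence of \citet{K} says here that $C$ lies above the product copula, which then gives the sharp lower bound on $F$. Sharp bounds on $F_\Delta(\delta)$ are the infimum and supremum of a transportation problem with the identified cost $k_\delta$.

\subsection{Unknown Link}

\begin{theorem}\label{link}
Assume M.1--M.4, with $g$ unknown.
\begin{enumerate}
\item[(i)] Suppose that the support of $p(Z)$ contains an open interval and that $\rho_0\rho_1\ne0$. Then $g$ is identified on $(0,1)$ up to location and scale, and the conclusions of Theorem \ref{main} and Corollary \ref{joint} hold.
\item[(ii)] There are two structures with a binary instrument and $\rho_0=\rho_1=-1$ that generate the same observed distribution and have different $F_1$.
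\end{enumerate}
\end{theorem}

The proof is in the Appendix. Part (i) has no parametric component and no shape restriction on the density of $V$. Its first step is the familiar identification of a transformation model from local variation \citep{Ridder,Hor}. Its second step uses the fact that the same $V$ enters both outcomes. The untreated outcomes of never-takers reveal their distribution of $V$, and the compliers reveal how treated outcomes respond to $V$. Together these give the distribution of $Y_1$ for never-takers.

The links in part (ii) do not satisfy the shape restriction in KL. I do not settle whether that restriction alone suffices with a binary instrument.

\section{Discussion}\label{s4}

\subsection{Testable Implications}

With two propensity scores, the distribution functions of $Y_1$ for always-takers and compliers cannot cross. The same holds for $Y_0$ among compliers and never-takers. With three interior propensity scores, Theorem \ref{main} applies to each pair, and all pairs must give the same $F_d(y|u)$. This is a joint restriction on the factor structure and the link.

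\subsection{Stability and Estimation}

Identification by deconvolution often leads to slow rates. Here the target $F_d$ is itself an average over $V$, and the residual distribution need only be recovered in integrated form.

Let $Z\in\{0,1\}$ with $p(z)=p_z$. In this subsection all structures satisfy M.1--M.4 and share one link satisfying KL. For two structures $\theta,\tilde\theta$, let
\[
\|\tilde\theta-\theta\|=\max_{d,z}\,\sup_y\big|P_{\tilde\theta}(Y\le y,D=d\mid Z=z)-P_\theta(Y\le y,D=d\mid Z=z)\big| .
\]
Let $q_d$ be the quantile function of $\nu_d$. For $\omega\in(0,1/2)$, measure the spread of the residual by
\[
R_d(\theta,\omega)=1+\frac{q_d(1-\omega)-q_d(\omega)}{|\rho_d|},
\]
which is infinite if $\rho_d=0$.

\begin{theorem}\label{stable}
Fix $d$ and a structure $\theta$ with $\rho_d\ne0$.
\begin{enumerate}
\item[(i)] As $\|\tilde\theta-\theta\|\to0$, $\sup_y|\tilde F_d(y)-F_d(y)|\to0$.
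\item[(ii)] Suppose that $\nu_d$ has a log-concave density under $\theta$, and fix $y$ with $0<F_d(y)<1$. There are constants $c$ and $\kappa$, with $\kappa=0$ for the uniform link, such that $\|\tilde\theta-\theta\|\le\omega<1/2$ implies
\[
|\tilde F_d(y)-F_d(y)|\le c\,\omega Re^{\kappa R},\qquad R=\max\{R_d(\theta,\omega),R_d(\tilde\theta,\omega)\}.
\]
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Log-concavity of the residual is required only of $\theta$.

Given a random sample of size $n$, put $\omega_n=(\log n/n)^{1/2}$. Consider the structures within distance $\omega_n$ of the empirical conditional distributions. Among them choose one whose $R_d(\cdot,\omega_n)$ is within one of the infimum, and let $\hat F_d$ be its distribution of $Y_d$.

\begin{corollary}\label{rate}
If $\rho_d\ne0$, then $\hat F_d$ is uniformly consistent. Suppose also that $\nu_d$ has a log-concave density and that $0<F_d(y)<1$. Then $|\hat F_d(y)-F_d(y)|$ is $O_p(n^{-1/2}(\log n)^{3/2})$ for the uniform link. It is $O_p(n^{-1/2+o(1)})$ for every link satisfying KL if $Ee^{t|\nu_d|}<\infty$ for all $t$.
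\end{corollary}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality, the true $\theta$ is among the candidates with probability tending to one. On that event, every permitted choice $\hat\theta$ has $\|\hat\theta-\theta\|\le2\omega_n$ and $R_d(\hat\theta,\omega_n)\le R_d(\theta,\omega_n)+1$. A log-concave density has exponentially bounded tails, so $R_d(\theta,\omega_n)=O(\log n)$. If all exponential moments exist, it is $o(\log n)$. Apply Theorem \ref{stable} with $\omega=2\omega_n$.
\end{proof}

\section{Numerical Example}\label{s5}

Consider the design of \citet{K}:
\[
Y_0=-0.75V+\nu_0,\qquad Y_1=Y_0+\eta,\qquad D=\mathbf 1[Z\ge V],
\]
where $V,\nu_0\sim N(0,1)$ and $\eta\sim\chi^2(2)$ are independent. This is (\ref{model}) with the probit link and $\nu_1=\nu_0+\eta$. A researcher who knows only M.1--M.4 and the link recovers $F_0$ and $F_1$ from any two values of $Z$.

In this design the identified difference $Q_1(\tau_1|u)-Q_0(\tau_0|u)$ equals $q_1(\tau_1)-q_0(\tau_0)$. By Corollary \ref{joint}, the sharp bounds on the DTE are therefore the \citet{Mak} bounds for $\nu_1-\nu_0$. They are $\sup_yM_\delta(y)$ and $1+\inf_yM_\delta(y)$, where
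\[
M_\delta(y)=\Phi(y)-e^{1/8-y/2}\,\Phi(y-\tfrac12)-\Phi(y-\delta).
\]
Table \ref{tab} compares the results with the intervals reported by \citet{K} for $Z$ uniform on $(-0.5,0.5)$, under stochastic monotonicity and monotone treatment response. The two sets of assumptions are not nested.

\begin{table}[ht]
\centering
\caption{True values and identified sets}\label{tab}
\medskip
\begin{tabular}{c|c|cc}
\hline\hline
 & True & Kim (2014) & M.1--M.4 and KL, two values of $Z$\\ \hline
$F_0(0)$ & $.50$ & $[.45,.59]$ & $.50$\\
$F_1(0)$ & $.18$ & $[.12,.32]$ & $.18$\\
$F_\Delta(3)$ & $.78$ & $[.25,.97]$ & $[.43,.93]$\\
$F_\Delta(5)$ & $.92$ & $[.47,.99]$ & $[.74,.98]$\\
$F_\Delta(7)$ & $.97$ & $[.60,1.00]$ & $[.88,.99]$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s6}

The normal selection model extrapolates beyond compliers by specifying the outcome scale, the distribution of the residual and the distribution of the selection error. Under M.1--M.4, the first two specifications are unnecessary, even with a binary instrument. The third is also unnecessary when the propensity score varies over an interval and both loadings are nonzero. In both cases the only feature of the distribution of $(Y_0,Y_1,U)$ left undetermined is the copula of the two residuals. The computation and the limit distribution of the estimator in Section \ref{s4} remain open.

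\appendix
\section*{Appendix}

\subsection*{Two Comparison Lemmas}

Work in the setting of Lemma \ref{key}. Replace $X$ by $-X$ and each distribution function by that of the reflected variable. This turns $(H^A(t),H^B(t))$ into $(1-H^B(-t),1-H^A(-t))$, and $\varphi(x)$ into $1-\varphi^{-1}(1-x)$. I may therefore assume that $\log f$ has a supergradient $-\beta\le0$ at zero. I take $\beta=0$ if $f$ is maximal at zero.

Put $\chi(v)=e^{\beta v}f(v)/f(0)$. This function is log-concave and $\chi\le\chi(0)=1$. If $\beta>0$, strict concavity gives $\chi(v)<1$ for $v\ne0$. In either case $\chi(\pm\infty)=0$. So there are strictly positive random variables $\xi,\zeta$ with
\[
P(\xi>x)=\chi(-x),\qquad P(\zeta>x)=\chi(x),\qquad x\ge0 .
\]
For $y\ge0$, let $\xi_y$ be distributed as $\xi-y$ given $\xi>y$. Define $\zeta_y$ and $A_y$ in the same way. Only values of $y$ for which the conditioning event has positive probability are considered. By log-concavity,
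\begin{equation}\label{nbu}
\xi_y,\ \zeta_y,\ A_y\ \text{ are stochastically no larger than }\ \xi,\ \zeta,\ A,\ \text{ respectively.}
\end{equation}

Let $\psi$ be bounded and measurable, and let $w$ be an antiderivative of $e^{\beta t}\psi(t)$. By Fubini's theorem, $Ew(t+\xi)-w(t)=\int_0^\infty e^{\beta(t+x)}\psi(t+x)\chi(-x)\,dx$, and similarly for $\zeta$. Hence
\begin{equation}\label{mv}
Ew(t+\xi)-w(t)=c_Ae^{\beta t}\psi^A(t),\qquad w(t)-Ew(t-\zeta)=c_Be^{\beta t}\psi^B(t),
\end{equation}
where $c_A=P(X<0)/f(0)$ and $c_B=P(X>0)/f(0)$. Taking $\psi=1$ gives
\[
E\int_0^\xi e^{\beta x}dx=c_A,\qquad E\int_0^\zeta e^{-\beta x}dx=c_B .
\]
In particular, $Ee^{\beta\xi}<\infty$.

Call $\psi$ \emph{admissible} if there is no $t$ with $\psi^A(t)\ge0>\psi^B(t)$. By (\ref{mv}), this means that there is no $t$ with
\begin{equation}\label{bad}
Ew(t+\xi)\ge w(t)\quad\text{and}\quad Ew(t-\zeta)>w(t).
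\end{equation}

\begin{lemma}\label{two}
Let $\psi$ be admissible, with $|\psi|\le\omega$ outside $[-S,S]$, and let $w(t)=\int_{-S}^te^{\beta x}\psi(x)\,dx$. Then $w\ge-\Lambda$ on $[-S,S]$, where $\Lambda=|w(S)|+\omega e^{\beta S}\max(c_A,c_B)$.
\end{lemma}

\begin{proof}
Otherwise let $t$ be the smallest minimizer of $w$ on $[-S,S]$, so that $w(t)<-\Lambda$. If $t+\xi\le S$, then $w(t+\xi)\ge w(t)$. If $t-\zeta\ge-S$, then $w(t-\zeta)>w(t)$. By (\ref{nbu}), the conditional mean of $w(t+\xi)$ given $t+\xi>S$ is at least $w(S)-\omega e^{\beta S}c_A\ge-\Lambda$. The conditional mean of $w(t-\zeta)$ given $t-\zeta<-S$ is at least $-\omega c_B\ge-\Lambda$. Thus (\ref{bad}) holds, a contradiction.
\end{proof}

\begin{lemma}\label{one}
Let $\beta>0$, let $\psi$ be admissible, and let $w(t)=\int_{-\infty}^te^{\beta x}\psi(x)\,dx$. If $Ew(r+\xi_y)\ge\min\{w(r),0\}$ for all $y$, then $w\ge0$ on $(-\infty,r]$.
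\end{lemma}

\begin{proof}
Otherwise, since $w(-\infty)=0$, there is a smallest minimizer $t$ of $w$ on $(-\infty,r]$, and $w(t)\le\min\{w(r),0\}$. The hypothesis with $y=r-t$ gives $Ew(t+\xi)\ge w(t)$. Also $w(t-\zeta)>w(t)$. Thus (\ref{bad}) holds, a contradiction.
\end{proof}

\subsection*{Proof of Lemma \ref{key}}

Let $H$ and $G$ solve (\ref{eq}), and put $\psi_s=H(\cdot+s)-G$. Since $\varphi$ is increasing, both $\psi_s$ and $-\psi_s$ are admissible for every $s$.

If the support of $H$ had a finite upper endpoint, then $H^A=1>H^B$ at that point. At a finite lower endpoint, $H^A>0=H^B$. Both contradict (\ref{eq}). So $0<H<1$ everywhere, and the continuous function $H^A$ has range $(0,1)$. The same holds for $G$.

\medskip\noindent\textbf{Part 1. The case $\beta=0$.}
As $S\to\infty$,
\[
\frac1S\int_{-S}^SG(t)\,dt\to1,\qquad \frac1S\int_{-S}^SH(t\pm\alpha S)\,dt\to1\pm\alpha\quad\text{for }\alpha\in(0,1).
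\]
So for large $S$ there is $s(S)$ with $\int_{-S}^S\psi_{s(S)}=0$, and $s(S)=o(S)$. It follows that $\sup_{|t|>S}|\psi_{s(S)}(t)|\to0$. Lemma \ref{two}, applied to $\pm\psi_{s(S)}$, gives
\[
\int_x^{x'}\big[H(t+s(S))-G(t)\big]dt\to0\qquad\text{for all }x<x' .
\]
As $0<G<1$, the shifts $s(S)$ stay bounded. Any limit point $s$ satisfies $H(\cdot+s)=G$ almost everywhere, and hence everywhere by right continuity.

\medskip\noindent\textbf{Part 2. The case $\beta>0$.}
Define $K_H(t)=\beta\int_{-\infty}^te^{-\beta(t-x)}H(x)\,dx$, and $K_G$ likewise. The function $K_H$ is a distribution function with density
\[
k(t)=\beta\big[H(t)-K_H(t)\big]=\beta\int_{(-\infty,t]}e^{-\beta(t-x)}\,dH(x).
\]
Therefore
\begin{equation}\label{kprop}
k>0,\qquad k(t)\to0\ \text{ as }t\to\infty,\qquad k(t+x)\ge e^{-\beta x}k(t)\ \text{ for }x\ge0 .
\end{equation}
Define $\sigma$ by $K_H(t+\sigma(t))=K_G(t)$. Then $t+\sigma(t)$ is increasing. The function
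\[
w_s(t)=\int_{-\infty}^te^{\beta x}\psi_s(x)\,dx=\beta^{-1}e^{\beta t}\big[K_H(t+s)-K_G(t)\big]
\]
has the sign of $s-\sigma(t)$. It suffices to show that $\sigma$ is constant, since $w_s=0$ implies $\psi_s=0$.

\medskip\noindent\emph{Step 1: if $H(r+s)\ge G^A(r)$, then $\sigma\le s$ on $(-\infty,r]$.}
For each $y$,
\[
Ew_s(r+\xi_y)-w_s(r)=\frac{e^{\beta r}}{f(-y)}\int_0^\infty\psi_s(r+x)f(-y-x)\,dx .
\]
This is a positive multiple of $E\psi_s(r+A_y)$. By monotonicity and (\ref{nbu}),
\[
E\psi_s(r+A_y)\ge H(r+s)-EG(r+A)\ge0 .
\]
Lemma \ref{one} gives the claim.

\medskip\noindent\emph{Step 2: there are a constant $L$ and sequences $t_n,t_n'\to\infty$ such that}
\begin{equation}\label{match}
G^A(t_n'-L)\le H(t_n+L),\qquad H^A(t_n-L)\le G(t_n'+L).
\end{equation}
I will choose levels $x_n\to1$ in $(0,1)$ and take $t_n,t_n'$ with $H^A(t_n)=G^A(t_n')=x_n$. Then $t_n,t_n'\to\infty$.

If $a$ is finite, any such levels work with $L=|a|$. Indeed $A\le L$, so
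\[
G^A(t_n'-L)\le x_n=H^A(t_n)\le H(t_n+L),
\]
and the other inequality is symmetric.

Suppose that $a=-\infty$, so that $B\le b<\infty$. Since $A$ is unbounded and $H<1$, we have $H^A>H\ge H^B$. Thus $\gamma(x)=x-\varphi(x)$ is positive on $(0,1)$, and $\gamma(1)=0$. Let $x_n$ maximize $\gamma$ on $[1-1/n,1]$, and put $\gamma_n=\gamma(x_n)$. For $t\ge t_n$,
\[
\gamma_n\ge H^A(t)-H^B(t)\ge H^A(t)-H(t)\ge P(A\ge1)\,\big[H(t+1)-H(t)\big].
\]
With $c_1=1/P(A\ge1)$, it follows that
\begin{equation}\label{growth}
H(t+x)\le H(t)+c_1\gamma_n(x+1)\qquad\text{for }t\ge t_n,\ x\ge0 .
\end{equation}
Choose $L>b$ with $E\big[\{1+c_1(A+1)\}\mathbf 1[A>L-b]\big]\le1/2$. By (\ref{growth}) at $t=t_n+L$,
\[
x_n=EH(t_n+A)\le H(t_n+L)+\gamma_n/2 .
\]
If $A\le L-b$, then $H(t_n-L+A)\le H(t_n-b)\le H^B(t_n)=x_n-\gamma_n$. For all values of $A$, (\ref{growth}) and $H(t_n)\le x_n$ give $H(t_n-L+A)\le x_n+c_1\gamma_n(A+1)$. Taking expectations and combining,
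\[
H^A(t_n-L)\le x_n-\gamma_n/2\le H(t_n+L).
\]
The same inequalities hold for $G$ and $t_n'$, with the same middle term. This proves (\ref{match}).

\medskip\noindent\emph{Step 3: $\sigma$ is bounded.}
Step 1 and the first inequality in (\ref{match}) give $\sigma(t)\le t_n-t_n'+2L$ whenever $t\le t_n'-L$. Exchanging $H$ and $G$ gives $-\sigma(t)\le t_n'-t_n+2L$ whenever $t+\sigma(t)\le t_n-L$. For any two fixed points $t,t^*$, both conditions hold when $n$ is large. Hence $\sigma(t)-\sigma(t^*)\le4L$.

\medskip\noindent\emph{Step 4: $\sigma$ is constant.}
Let $\underline\sigma=\inf\sigma$ and $\overline\sigma=\sup\sigma$, and suppose that $\overline\sigma-\underline\sigma=4h>0$. Since $P(\xi\le h)=1-\chi(-h)>0$, I can fix $\eta\in(0,h/2]$ with
\begin{equation}\label{eta}
\tfrac12he^{-6\beta h}P(\xi\le h)\ge2\eta\,Ee^{\beta\xi}.
\end{equation}
By (\ref{kprop}) there are arbitrarily large $r$ such that, with $k_0=k(r+\underline\sigma)$,
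\[
k\le2k_0\ \text{ on }[r+\underline\sigma,\infty),\qquad k\ge e^{-6\beta h}k_0\ \text{ on }[r+\underline\sigma,\,r+\underline\sigma+6h].
\]
Fix such an $r$. There are two cases.

First suppose that $\sigma(r+h)\le\underline\sigma+2h$. Because $t+\sigma(t)$ is increasing, $\sigma\le\overline\sigma-h$ on $[r,r+h]$. Put $s=\overline\sigma-\eta$. Then $K_H(t+s)-K_G(t)$ is at least $\frac12he^{-6\beta h}k_0$ on $[r,r+h]$, and at least $-2\eta k_0$ on $[r,\infty)$. By (\ref{nbu}) and (\ref{eta}),
\[
\beta e^{-\beta r}Ew_s(r+\xi_y)\ge k_0\Big[\tfrac12he^{-6\beta h}P(\xi_y\le h)-2\eta\,Ee^{\beta\xi_y}\Big]\ge0 .
\]
Lemma \ref{one} gives $\sigma\le\overline\sigma-\eta$ on $(-\infty,r]$.

Now suppose that $\sigma(r+h)>\underline\sigma+2h$. Then $\sigma\ge\underline\sigma+h$ on $[r+h,r+2h]$. Put $s=\underline\sigma+\eta$. Then $K_G(t)-K_H(t+s)$ is at least $\frac12he^{-6\beta h}k_0$ on $[r+h,r+2h]$, and at least $-2\eta k_0$ on $[r+h,\infty)$. The same calculation for $-\psi_s$ at $r+h$ gives $\sigma\ge\underline\sigma+\eta$ on $(-\infty,r+h]$.

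One of the two cases occurs for arbitrarily large $r$, and $\eta$ does not depend on $r$. This contradicts the definition of $\overline\sigma$ or of $\underline\sigma$. \qed

\subsection*{Proof of Theorem \ref{link}}

\noindent\textbf{Part (i).}
Let $I$ be the interval, and mark an observationally equivalent structure with tildes. By (\ref{obs}), the conditional quantiles agree on $I$:
\[
m\big(d,\rho_dg(u)+q_d(\tau)\big)=\tilde m\big(d,\tilde\rho_d\tilde g(u)+\tilde q_d(\tau)\big),\qquad u\in I,\ \tau\in(0,1).
\]
Both $q_d$ and $\tilde q_d$ map onto $\R$. So $h_d=\tilde m^{-1}(d,m(d,\cdot))$ is an increasing homeomorphism of $\R$, and
\[
h_d\big(\rho_dg(u)+q_d(\tau)\big)=\tilde\rho_d\tilde g(u)+\tilde q_d(\tau).
\]
Fix $u_0\in I$ and subtract the equation at $u_0$. The increment $h_d(t+x)-h_d(t)$ does not depend on $t$ when $x=\rho_d[g(u)-g(u_0)]$. Such $x$ fill a neighborhood of zero, so by addition the same holds for all $x$. Thus $h_d-h_d(0)$ is additive and continuous, and $h_d$ is affine.

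Change the location and scale of $\tilde\varepsilon_d$ so that $\tilde m=m$. Change those of $\tilde g$ so that it agrees with $g$ at two points of $I$. The last display then gives $\tilde\rho_d=\rho_d$ and $\tilde q_d=q_d$.

By (\ref{obs}), $\rho_1V+\nu_1$ and $\rho_1\tilde V+\tilde\nu_1$ have the same distribution given $U\le u_0$. The characteristic function of $\nu_1$ is nonzero near the origin, so the conditional characteristic functions of $V$ and $\tilde V$ agree there. Given $U\le u_0$, both variables are bounded above. Their characteristic functions therefore extend holomorphically to the lower half-plane, continuously up to the real axis. The difference vanishes on a real interval, so it vanishes identically by Schwarz reflection. Hence $\tilde g=g$ on $(0,u_0]$.

The same argument for $Y_0$ given $U>u_0$ gives $\tilde g=g$ on $(u_0,1)$. So $F_d(y|u)$ is identified everywhere, and the proof of Corollary \ref{joint} applies unchanged.

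\medskip\noindent\textbf{Part (ii).}
Let $p_0=1/3$ and $p_1=2/3$. Let $W,W'$ be independent, with $1/W$ and $1/W'$ uniform on $(1/2,1)$. In both structures, $e^V$ is distributed as $W/2$ for always-takers and as $W$ for compliers. For never-takers it is distributed as $W+W'$ in the first structure and as $2W$ in the second. Both links are continuous and strictly increasing. In both structures let $Y_1=-V+\nu_1$, with $\nu_1$ standard normal and independent of $(\nu_0,V)$. The observed distributions of $Y_1$ then agree.

In the first structure, let $e^{\nu_0}$ be standard exponential, and let $m(0,t)=1-\mathcal L(e^t)$ with $\mathcal L(x)=Ee^{-xW}$. The variable $e^{\varepsilon_0}=e^{\nu_0}/e^V$ has survival function $\mathcal L$ for compliers and $\mathcal L^2$ for never-takers. So on $(0,1)$ the outcome $Y_0$ has survival functions $1-y$ and $(1-y)^2$ in these two groups.

In the second structure, let $m(0,t)=1-\exp(-e^t)$ and $e^{\nu_0}=2^{-N}\Gamma_2$. Here $\Gamma_2$ is gamma with shape two and scale one, and $N$ is independent of it with $P(N=j)=2^{-j-1}$ for $j\ge0$. The variable $2^{-N}/W$ is uniform on $(0,1)$, and its product with $\Gamma_2$ is standard exponential. Thus $e^{\varepsilon_0}$ is exponential with rate one for compliers and rate two for never-takers. Again $Y_0$ has survival functions $1-y$ and $(1-y)^2$.

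Both structures satisfy M.1--M.4 and generate the same data. By strict concavity, $E\log(W+W')>E\log(2W)$. So they have different values of $EY_1$. \qed

\subsection*{Proof of Theorem \ref{stable}}

By the symmetries in the proof of Theorem \ref{main}, take $d=1$ and $\rho_1>0$, and use the notation of that proof. Let $\Gamma$ be the graph of $\varphi$ on $[0,1]$, and note that $\varphi(x)<x$ on $(0,1)$. Distances in $\R^2$ are in the maximum norm.

Let $\|\tilde\theta-\theta\|\le\omega$. Let $\tilde F_1^a$ and $\tilde F_1^c$ be the distribution functions of $Y_1$ under $\tilde\theta$, given $U\le p_0$ and given $p_0<U\le p_1$, where $p_0,p_1$ belong to $\theta$. The propensity scores of the two structures differ by at most $\omega$. So (\ref{obs}) gives
\begin{equation}\label{close}
\sup_y|\tilde F_1^a-F_1^a|\le c_0\omega,\qquad \sup_y|\tilde F_1^c-F_1^c|\le c_0\omega,
\end{equation}
where $c_0$ depends only on $p_0,p_1$. For small $\omega$ this forces $\tilde\rho_1>0$. Then (\ref{cond}) and (\ref{groups}) hold for $\tilde\theta$ with some $G,\tilde T$ in place of $H,T$. Shifting $T$ and $\tilde T$, assume that $H$ and $G$ have median zero. By (\ref{close}),
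\begin{equation}\label{near}
\big(G^A(t),G^B(t)\big)\ \text{ lies within $c_0\omega$ of $\Gamma$ for every $t$.}
\end{equation}
Write $\psi^V(t)=E\psi(t-V+g(p_0))$, so that $F_1=H^V\circ T$ and $\tilde F_1=G^V\circ\tilde T$.

\medskip\noindent\textbf{Part (i).}
Take any sequence of structures with $\omega\to0$, and let $G_n,T_n$ be the corresponding functions. By Helly's theorem, along a subsequence $G_n$ converges to a nondecreasing right-continuous function $G_\infty$ at its continuity points. Since $A$ and $B$ have densities, (\ref{near}) gives $G_\infty^B=\varphi\circ G_\infty^A$. The limits $G_\infty(-\infty)\le1/2\le G_\infty(\infty)$ are fixed points of $\varphi$, so they equal zero and one. By Lemma \ref{key}, $G_\infty=H(\cdot+s)$ for some $s$.

By P\'olya's theorem, $G_n^A\to H^A(\cdot+s)$ and $G_n^V\to H^V(\cdot+s)$ uniformly. With (\ref{close}), the first limit gives $H^A(T_n+s)\to H^A(T)$ uniformly in $y$. The map $H^V\circ(H^A)^{-1}$ extends continuously to $[0,1]$. Hence $G_n^V(T_n)\to H^V(T)$ uniformly. Every sequence has such a subsequence, which proves (i).

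\medskip\noindent\textbf{Part (ii).}
Let $\beta$ be as in the comparison lemmas. Put $\kappa=8\beta$, $S=3R+1$ and $\Omega=\omega Re^{\kappa R}$. I may assume that $\Omega$ is smaller than a fixed constant, since otherwise the claim is trivial. Write $\lesssim$ for an inequality up to a constant depending only on $\theta$ and $y$. I first show that for some $s$ the function $\psi=H(\cdot+s)-G$ satisfies
\begin{equation}\label{goal}
|\psi|\le\omega\ \text{ outside }[-S,S],\qquad \Big|\int_x^{x'}\psi\Big|\lesssim\Omega\ \text{ for }x,x'\in[-S,S].
\end{equation}
This claim and its hypotheses are invariant under reflection, so the normalization $\beta\ge0$ is available.

\medskip\noindent\emph{Step 1: the shift.}
Both $H$ and $G$ are at most $\omega$ at $-R$ and at least $1-\omega$ at $R$. For $s=2R+1$, we have $\psi\ge-\omega$ everywhere and $\psi\ge1-2\omega$ on $[-R-1,-R]$. Since $\Omega$ is small, $\int_{-S}^Se^{\beta t}\psi(t)\,dt>0$. Likewise the integral is negative for $s=-2R-1$. Choose $|s|\le2R+1$ at which it vanishes. The first part of (\ref{goal}) then holds.

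\medskip\noindent\emph{Step 2: two admissible perturbations.}
The density $H'$ is positive and log-concave. So $H'(t-B)/H'(t)$ is nondecreasing in $t$, and $H'(t+A)/H'(t)$ is nonincreasing. Hence $(H^B)'/(H^A)'$ is nondecreasing, and $\varphi$ is convex. It follows that the set
\[
\mathcal K=\Gamma+(-\infty,0]\times[0,\infty)
\]
is convex. No point of $\Gamma$ is interior to $\mathcal K$, because $\varphi$ is increasing. Since $\varphi(\frac12)<\frac12$, the set contains a ball of some radius $r_0>0$ about $o=(\frac12,\frac12)$.

Put $\eta=2c_0\omega/r_0<1$ and
\[
\psi_\pm=\psi\pm\eta\big[\tfrac12-H(\cdot+s)\big].
\]
I claim that $\psi_+$ and $-\psi_-$ are admissible. Fix $t$, and let $P=(H^A(t+s),H^B(t+s))\in\Gamma$ and $Q=(G^A(t),G^B(t))$. By (\ref{near}), $Q-e\in\Gamma$ for some vector $e$ with $|e|\le\eta r_0/2$.

Suppose that $\psi_+^A(t)\ge0>\psi_+^B(t)$. Then $Q$ lies weakly to the left of and above $(1-\eta)P+\eta o$. So $\mathcal K$ contains the ball of radius $\eta r_0$ about $Q$. This makes $Q-e$ an interior point, a contradiction.

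Suppose that $\psi_-^A(t)\le0<\psi_-^B(t)$. Then $P_-=(1+\eta)P-\eta o$ lies weakly to the left of and above $Q$, so $P_--e\in\mathcal K$. This makes
\[
P=\frac{(P_--e)+\eta\,(o+e/\eta)}{1+\eta}
\]
an interior point, again a contradiction.

\medskip\noindent\emph{Step 3: comparison.}
Let $w$ and $w_\pm$ be the integrals from $-S$ of $e^{\beta t}\psi$ and $e^{\beta t}\psi_\pm$. Then $w(S)=0$ and $|w_\pm-w|\le\eta Se^{\beta S}$ on $[-S,S]$. Outside that interval, $|\psi_\pm|\le\omega+\eta/2$. Lemma \ref{two} bounds $w_+$ from below and $w_-$ from above. Hence $|w|\lesssim\omega Se^{\beta S}$ on $[-S,S]$. Integrating $\psi=e^{-\beta t}w'$ by parts gives $|\int_x^{x'}\psi|\lesssim\omega Se^{2\beta S}$. Since $S\le4R$, this proves (\ref{goal}).

\medskip\noindent\emph{Step 4: return to the outcome scale.}
The densities of $A$ and $V$ are bounded, and their upper level sets are intervals. Integrating (\ref{goal}) over these level sets gives $\sup|\psi^A|+\sup|\psi^V|\lesssim\Omega$. With (\ref{close}), this yields
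\[
\big|H^A(\tilde T(y)+s)-H^A(T(y))\big|\lesssim\Omega .
\]
The point $T(y)$ is finite, $H^A$ has a positive continuous derivative, and $\Omega$ is small. So $|\tilde T(y)+s-T(y)|\lesssim\Omega$. Finally, $H^V$ is Lipschitz, and therefore
\[
|\tilde F_1(y)-F_1(y)|\le\sup|\psi^V|+\big|H^V(\tilde T(y)+s)-H^V(T(y))\big|\lesssim\Omega .
\]
For the uniform link, $\beta=0$ and so $\kappa=0$. \qed

\end{document}
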